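# Deterministic Learning of Multivariate Polynomials over Every Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Mansour gave a randomized algorithm that learns an $n$-variable polynomial over a field of size $q$ from membership queries. It runs in polynomial time when the degree $d$ of each variable is at most a constant fraction of $q$ and each term contains $k=O((q/d)\log(nd))$ variables.

We determine, for all values of the parameters, when polynomial time learning is possible, and we show that randomness is never needed for it. For $d\le q-2$ we learn a $t$-term polynomial in deterministic polynomial time with no restriction on $k$. The algorithm is nonadaptive and asks $O(t^{1+\alpha})(k\log n)^{O(1)}$ queries for any fixed $\alpha>0$, while $t$ queries are necessary. For $d=q-1$ the query complexity is $\sum_{i\le\log t}\binom ki$, up to a factor polynomial in $t$, $k$ and $\log n$, and we attain it deterministically. All queries are in the ground field.

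## 1 Introduction

Two kinds of deterministic algorithms are known for interpolating a sparse polynomial over a finite field. The first kind evaluates the polynomial in a sufficiently large field, passing to an extension when necessary [GKS90, KSp01]. The second kind stays in the ground field and in general asks quasipolynomially many queries [CDG+91, RB91, We94]. The recent zero-test of [AGH24], for domains that avoid zero, is also quasipolynomial. Testers [Bs12] move queries from an extension to the ground field, at a cost that for small fields is exponential in the total degree.

Bshouty and Mansour [BM95] stay in the ground field and use randomness. Let $\mathcal F$ have $q$ elements. Let $MUL_{\mathcal F}(n,k,t,d)$ be the class of polynomials in $n$ variables with at most $t$ terms, at most $k$ variables in each term, and degree at most $d$ in each variable. Their Theorem 2 learns this class in polynomial time when $d<cq$, for a constant $c<1$, and
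$$k=O\left(\frac qd(\log n+\log d)\right).$$

In this paper we settle the whole range of parameters. We assume $n,t\ge2$, $1\le k\le n$ and $d\le q-1$; for larger $d$ the values do not determine the polynomial. Logarithms are in base 2. Put
$$B(k,t)=\sum_{i=0}^{\lfloor\log t\rfloor}\binom ki .$$
We prove the following.

**1.** For $d\le q-2$ and *every* $k$, the class is learnable in deterministic time polynomial in $n,t,d,\log q$, from $O(t^{1+\alpha})(k\log n)^{O(1)}$ nonadaptive queries (Theorem 1).

For this range of $d$, Karpinski and Shparlinski [KSh96] gave a randomized zero-test. With the reduction in [BM95] it already yields a randomized polynomial time learner. To our knowledge, deterministic polynomial time for all $q$ is new. So is polynomial time learning for all $q$ from almost linearly many queries, even with randomness.

On the nonzero field elements, the problem is to recover a sum of characters of $\mathbb Z_{q-1}^n$. The closest results concern complex characters of groups of prime exponent $p$. They use almost linearly many samples for $p=2$ [CI16] and quadratically many for general $p$ [Mo15]. Our bound does not depend on $q$ or on the factorization of $q-1$.

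**2.** For $d=q-1$, the class is deterministically learnable from $B(k,t)(tk\log n)^{O(1)}$ queries, and every randomized learner needs $B(k,t)/3$ queries (Theorems 2 and 3).

Over the binary field, a randomized upper bound of this form is due to Bshouty [Bs22]. The deterministic bounds of [CDG+91, RB91] have $n$ in place of $k$. Our lower bound uses the construction found in these three papers.

**3.** Consequently, the class is learnable in time polynomial in $n,t,d,\log q$ **if and only if**
$$d\le q-2\qquad\text{or}\qquad B(k,t)\le(ntq)^{O(1)}.$$
The condition is the same for deterministic and randomized algorithms.

This contains the positive part of Theorem 2 of [BM95]. Indeed, if their conditions hold and $d=q-1$, then $q$ is bounded and $B(k,t)\le2^k=n^{O(1)}$. Their theorem also states that the bound on $k$ is necessary. The polynomial used for that direction has up to $(d+1)^k$ terms, so the argument applies when the running time may not depend on $t$. Result 1 shows that the bound is not necessary when it may.

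**4.** Any $t$-term polynomial is properly PAC-learnable under the uniform distribution from $t^{\log q}\,poly(t,1/\epsilon,q,\log n)$ membership queries (Theorem 4).

The earlier bound, due to Bshouty and quoted in [DLM+08], is $t^{O(q\log q)}\log n$.

## 2 Interpolation of Exponential Sums

In Sections 2–4 we assume $d\le q-2$, and we round $t$ up to a power of two, $t=2^\ell$. At most $d^2$ elements of $\mathcal F^*$ have order at most $d$, and a primitive element has order greater than $d$. So by examining $\min(q-1,d^2+1)$ elements we find $\omega\in\mathcal F^*$ of order greater than $d$.

A *node* is a vector $p\in\langle\omega\rangle^n$. It has *height* at most $D$ if its coordinates are among $\omega^0,\dots,\omega^D$. For $x\in\mathbb N^n$ write $p^x=\prod_ip_i^{x_i}$. For an integer $M$, the power $p^M$ is taken coordinatewise. A *$t$-sum* in dimension $n$ is a function
$$E(x)=\sum_pc_pp^x\qquad(x\in\mathbb N^n)$$
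with at most $t$ nonzero coefficients $c_p\in\mathcal F$. Distinct characters are linearly independent, so this representation is unique. We write $|E|$ for its number of terms.

A *scheme of size $N$* for a class of $t$-sums consists of a set $X\subset\mathbb N^n$ with $|X|\le N$ and a deterministic decoder. Given the values of $E$ on $X$ and a bound $D$ on the heights of its nodes, the decoder outputs $E$. Constructing $X$ and decoding must take time $poly(N,n,t,D,\log q)$.

We will also run decoders on data that come from outside their class. For this we stop the decoder at its time bound. If it has not produced a member of the class of height at most $D$, its output is taken to be $0$. Constants and degrees of polynomials may depend on any parameter that we call *fixed*.

Let $A$ be a matrix over $\mathbb N$ with columns $a_1,\dots,a_m$. Put $p^A=(p^{a_1},\dots,p^{a_m})$, and $S^A=\{p^A:p\in S\}$ for a set of nodes $S$. The height of $p^A$ is at most that of $p$ times the largest column sum of $A$, and our column sums are always polynomial in $n$.

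Let $E_z$ be the sum of the terms of $E$ with $p^A=z$. The nonzero $E_z$ are the *fibres* of $E$ under $A$. We have
$$E(Ax+y)=\sum_zE_z(y)\,z^x.\tag{1}$$
For a given $y$, the right side is a sum in dimension $m$. Decoding it gives $E_z(y)$ for all $z$ at once.

The first lemma decodes small fibres before large ones, as in the decoding of generalized concatenated codes [BZ74].

**Lemma 1.** Let $\mathcal N$ be a set of nodes, $A$ a matrix, and $r\le t$. For $0\le j\le\ell$ put $r_j=\min(r,2t/2^j)$, and suppose that

- $X_j$ is a scheme for $r_j$-sums with nodes in $\mathcal N^A$;
- $Y_j$ is a scheme for $2^j$-sums with nodes in $\{p\in\mathcal N:p^A=z\}$, where the decoder is given $z$ and the query set does not depend on $z$.

Then every $t$-sum with nodes in $\mathcal N$ and at most $r$ fibres can be recovered from its values on $\bigcup_j(AX_j+Y_j)$. The procedure calls the decoder of $X_j$ at most $|Y_j|$ times and that of $Y_j$ at most $r_j$ times.

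**Proof.** We maintain a sum $G$, initially $0$. Before stage $j$, every fibre of $G$ has at most $2^{j-1}$ terms, and $G_z=E_z$ whenever $|E_z|\le2^{j-1}$. Hence $E-G$ has at most $r_j$ fibres.

At stage $j$, apply (1) and $X_j$ to $E-G$ for each $y\in Y_j$. This gives $(E-G)_z$, and therefore $E_z$, on $Y_j$. For each $z$ such that $(E-G)_z$ does not vanish on $Y_j$, run the decoder of $Y_j$ on the values of $E_z$ and replace $G_z$ by its output.

Suppose $|E_z|\le2^j$. If $G_z$ was replaced, it is now correct. If it was not, then $G_z$ and $E_z$ are two members of the class of $Y_j$ that agree on $Y_j$, so they are equal. The invariant is preserved, and after stage $\ell$ we have $G=E$. $\Box$

The query set in the next lemma is essentially the hyperbolic cross [DG91, Sa16, DKP21]. Its polynomial size in logarithmic dimension is used in [FGS18].

**Lemma 2.** Let $\beta>0$ and $C_\beta=4/(1-2^{-\beta})$. The $t$-sums in dimension $m$ have a scheme of size $t^{1+\beta}C_\beta^m$.

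**Proof.** In dimension 1, Prony's method [BT88] recovers an $r$-sum from $E(0),\dots,E(2r-1)$. It finds the minimal linear recurrence of these values, finds its roots by trying $\omega^0,\dots,\omega^D$, and solves a Vandermonde system.

In dimension $m$, apply Lemma 1 with $r=t$ and with $A$ the first unit vector. Decode the fibres recursively in the other $m-1$ coordinates. The sizes satisfy $Q_0(\ell)=1$ and
$$Q_m(\ell)\le\sum_{j\le\ell}4\cdot2^{\ell-j}Q_{m-1}(j).$$
By induction $Q_m(\ell)\le2^\ell4^m\binom{m+\ell}m$, and the number of recursive calls obeys the same bound. Finally, the binomial theorem gives $\binom{m+\ell}m2^{-\beta\ell}(1-2^{-\beta})^m\le1$. $\Box$

## 3 Simple Algorithm for Any Field

We now reduce the dimension to $O(\log t)$. The ratio of two nodes may have order 2, so a single column can only be expected to separate them with constant probability. The first step of the next proof is the sampling idea of Naor and Naor [NN93].

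**Lemma 3.** Fix an integer $K\ge2$ and $\delta>0$. There is a polynomial time computable map $a:\{0,1\}^\lambda\to\mathbb N^n$, with $\lambda=O(\log n)$ and entries $O(1)$, such that every node $u$ with $u^{(K-1)!}\ne(1,\dots,1)$ satisfies
$$\Pr_\zeta[u^{a(\zeta)}=1]\le\frac1K+\delta.$$

**Proof.** Let $\nu=\lceil\log n\rceil+1$. Choose a pairwise independent uniform hash function $h:\{1,\dots,n\}\to\{0,1\}^\nu$ and independent uniform bits $\xi_0,\dots,\xi_\nu$. Let $L(i)$ be the number of leading zeros of $h(i)$, and put $v_i=\xi_{L(i)}$. This defines $v\in\{0,1\}^n$ from $O(\log n)$ random bits.

Let $w$ be a node for which $I=\{i:w_i\ne1\}$ is nonempty. Choose $j\le\nu$ with $\mu=|I|2^{-j}\in(1/4,1/2]$. With probability at least $\mu-\mu^2\ge3/16$, exactly one $i\in I$ has $L(i)\ge j$. In that case flipping $\xi_{L(i)}$ changes $w^v$. Thus $\Pr[w^v\ne1]\ge3/32$.

Take independent copies $v^{(1)},\dots,v^{(J)}$ of $v$, where $(29/32)^J\le\delta/2$. Let $Z\ge2/\delta$ be a power of two. Put $a=\sum_js_jv^{(j)}$, with independent uniform $s_j\in\{0,\dots,Z-1\}$.

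Apply the bound above to $w=u^{(K-1)!}$. Except with probability $\delta/2$, some $u^{v^{(j)}}$ has order not dividing $(K-1)!$, and hence at least $K$. Condition on everything except this $s_j$. Then $u^a=1$ with probability at most $\lceil Z/K\rceil/Z\le1/K+\delta/2$. $\Box$

We use the following standard fact about expanders [Va12, Chapter 4]. For every even $\lambda$ there is an explicit graph on $\{0,1\}^\lambda$, of absolute constant degree, in which a random walk with $m$ vertices stays in a given set of density $\mu$ with probability at most $(\mu+1/8)^m$.

**Lemma 4.** The $t$-sums in dimension $n$ have a scheme of size $(nt)^{O(1)}$, with an absolute constant in the exponent.

**Proof.** Use Lemma 3 with $K=2$ and $\delta=1/8$, adding a dummy bit if $\lambda$ is odd. Take $m=O(\log t)$ with $(3/4)^m\le t^{-2}$. Each walk $\zeta_1,\dots,\zeta_m$ gives a matrix $A$ with columns $a(\zeta_j)$, and there are $(nt)^{O(1)}$ walks. Two distinct nodes have the same image for at most a fraction $t^{-2}$ of them. So for more than half of the walks, every fibre of $E$ is a single term.

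For each walk use (1), and Lemma 2 with $\beta=1$, to evaluate all fibres at $0$ and at the unit vectors $\mathbf e_i$. This takes $(n+1)t^28^m$ queries. If $E_z(x)=c_pp^x$, then $c_p=E_z(0)$ and $p_i=E_z(\mathbf e_i)/E_z(0)$. Compute a candidate for $E$ by these formulas, discarding the walk if a division fails. Output the majority candidate. $\Box$

Applied to $E(x)=f(\omega^{x_1},\dots,\omega^{x_n})$, this already learns $MUL_{\mathcal F}(n,n,t,d)$ in deterministic polynomial time.

## 4 From Polynomial to Almost Linear Size

In this section we prove

**Theorem 1.** Fix $\alpha>0$. For every finite field and every $d\le q-2$, the class $MUL_{\mathcal F}(n,k,t,d)$ is exactly learnable by a deterministic nonadaptive algorithm in time $poly(n,t,d,\log q)$. The algorithm asks
$$O\big(t^{1+\alpha}(k\log n)^{c_0}\big)$$
membership queries in $\mathcal F^n$. Here $c_0$ is an absolute constant, and the implied constant depends only on $\alpha$.

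The plan is to use Lemma 4 only on small fibres. We subtract those fibres from $E$ until the remaining nodes lie in few cosets of a group of bounded exponent. We then recurse on the cosets. The next lemma performs the subtraction.

**Lemma 5.** Let $b\ge1$ be an integer, $\mathcal N$ a set of nodes with a polynomial time membership test, and $\mathcal A$ a list of matrices. Suppose that for each $A\in\mathcal A$ the $t$-sums with nodes in $\mathcal N^A$ have a scheme $X_A$ of size $N$. Let $E$ be a $t$-sum with nodes in $\mathcal N$. From $|\mathcal A|N(nb)^{O(1)}$ nonadaptive queries to $E$ we can compute a sum $G$ with nodes in $\mathcal N$ such that

1. $|E-G|\le t$;
2. $E-G$ has fewer than $t/b$ fibres under every $A\in\mathcal A$.

The exponent is absolute, the time is polynomial, and $G$ obeys the same height bound as $E$.

**Proof.** Let $Y$ be the scheme of Lemma 4 for $7b^2$ terms. Query $E$ on $\bigcup_A(AX_A+Y)$, and start with $G=0$.

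In each round let $R=E-G$. For every $A$, use (1) to evaluate the fibres of $R$ on $Y$, and run the decoder of $Y$ on those that do not vanish there. Accept an answer if it has between $1$ and $2b$ terms and its nodes are in $\mathcal N$. If some $A$ has at least $t/(2b)$ accepted answers, add the accepted answers of one such $A$ to $G$ and start a new round. Otherwise stop.

Suppose $|R|\le t$. An answer can be wrong only when its fibre has more than $7b^2$ terms, so the number $w$ of wrong accepted answers is at most $t/(7b^2)$. A correct answer removes at least one term of $R$ and creates none. A wrong answer creates at most $2b$ terms. Hence the round changes $|R|$ by at most
$$-\left(\frac t{2b}-w\right)+2bw\le-\frac t{2b}+\frac{3t}{7b}<0.$$
So $|R|\le t$ throughout, and $G$ is updated at most $t$ times.

Every fibre with at most $2b$ terms is accepted. Thus, when the process stops, each $A$ has fewer than $t/(2b)$ such fibres. It also has fewer than $t/(2b)$ larger fibres. $\Box$

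To use this lemma we need a short list of matrices with few columns, one of which has many fibres.

**Lemma 6.** Fix an integer $K\ge2$ and $0<\epsilon\le1$. There is a constant $\eta>0$ with the following property. Let $n,t\ge2$, $\rho>1$ and $m=\lceil(1+\epsilon)\log_Kt\rceil$. We can construct a list of
$$m\cdot2^{O(\log n+\log^2n/\log\rho)}$$
matrices, with $n$ rows, $\lfloor\rho m\rfloor$ columns and entries $O(1)$, in time polynomial in its total length. For every set $S$ of at most $t$ nodes with distinct $(K-1)!$-th powers, some $A$ in the list satisfies $|S^A|\ge\eta|S|$.

The proof is in the appendix. We apply the lemma three times. The first application treats a single coset.

**Lemma 7.** Fix an integer $M\ge2$ and $\beta>0$. The $t$-sums with nodes in $\{p:p^M=\psi\}$ have a scheme of size $t^{1+\beta}2^{O(\log^2n)}$. The decoder is given $\psi$, and the query set does not depend on it.

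**Proof.** First let $M=\pi$ be prime. Use Lemma 6 with $K=\pi$ and $\rho=1+\epsilon$, where $(1+\epsilon)^2<1+\beta$. Let $m'$ be the number of columns.

For $A$ in the list, each coordinate of $p^A$ is a $\pi$-th root of the corresponding coordinate of $\psi^A$. It therefore has at most $\pi$ possible values, which we find by trial using the height bound. So the nodes $p^A$ lie in a known grid with sides at most $\pi$. A sum with nodes in this grid is recovered from its values on $\{0,\dots,\pi-1\}^{m'}$ by linear algebra, since the matrix of the system is a tensor product of Vandermonde matrices of full column rank. This scheme has size $\pi^{m'}=O(t^{(1+\epsilon)^2})$.

Apply Lemma 5 with $b=\lceil2/\eta\rceil$. The ratio of two distinct nodes of the coset has order $\pi$, so their $(\pi-1)!$-th powers are distinct. Lemma 6 gives $\eta|E-G|<t/b$, and hence $|E-G|<t/2$. Repeat on the remainder with the bounds $t/2,t/4,\dots,2$. The last remainder is zero. All query sets are known in advance, and their total size is $t^{1+\beta}2^{O(\log^2n)}$.

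Now let $M=\pi M'$, with $\pi$ prime and $M'\ge2$. Apply Lemma 1 with $A=\pi I$ and $r=t$. The images satisfy $z^{M'}=\psi$, and the nodes of a fibre satisfy $p^\pi=z$. By induction on $M$, with $\beta/2$ in place of $\beta$, the size is at most $(\ell+1)(2t)^{1+\beta/2}2^{O(\log^2n)}$. $\Box$

The second application treats arbitrary sums in small dimension.

**Lemma 8.** Fix $\alpha>0$. The $t$-sums in dimension $n$ have a scheme of size $t^{1+\alpha}2^{O(\log^2n)}$.

**Proof.** Put $\beta=\alpha/4$. Choose $K\ge3$ with $K^\beta\ge C_\beta^4$, and let $M=(K-1)!$. Write the size in Lemma 7 as $Wt^{1+\beta}$, where $W=2^{O(\log^2n)}$. Let $g\ge2$ be a power of two, independent of $t$, to be chosen below.

For $t\le g$ use Lemma 4. For $t>g$ the decoder has two steps.

*Step 1.* Use Lemma 6 with this $K$, with $\epsilon=1$ and with $\rho=2$. The matrices have at most $4\log_Kt+2$ columns. By the choice of $K$, Lemma 2 gives schemes of size $O(t^{1+2\beta})$ in that dimension. Apply Lemma 5 with $b=\lceil g/\eta\rceil$.

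Let $S$ contain one node of $E-G$ for each value of $p^M$ that occurs. By Lemma 6, $\eta|S|<t/b$. So $E-G$ has fewer than $t/g$ fibres under the matrix $MI$.

*Step 2.* Recover $E-G$ by Lemma 1, with $A=MI$ and $r=t/g$. Take $Y_j$ from Lemma 7. Construct $X_j$ recursively, which is possible since $r_j\le t/g$.

There is $U=2^{O(\log^2n)}g^{O(1)}$ such that both the base case and Step 1 use at most $Ut^{1+\alpha}/2$ queries. We show by induction that the whole scheme uses at most $Ut^{1+\alpha}$. Step 2 uses at most
$$\sum_jUr_j^{1+\alpha}\cdot W2^{j(1+\beta)}$$
queries. The summands increase with ratio $2^{1+\beta}$ until $2^j=2g$, and then decrease with ratio $2^{\beta-\alpha}$. The sum is therefore at most
$$CWg^{\beta-\alpha}\cdot Ut^{1+\alpha},$$
where $C\ge1$ depends only on $\alpha$. Let $g$ be the least power of two with $g^{\alpha-\beta}\ge2CW$. This completes the induction, and both $g$ and $U$ are $2^{O(\log^2n)}$.

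It remains to bound the time. The number $T(t)$ of recursive calls satisfies $T(t)\le1+\sum_j|Y_j|T(r_j)$, and the same estimate gives $T(t)\le2t^{1+\alpha}$. The recursion has depth at most $\ell$, so the heights passed to these calls are at most $DM^\ell=Dt^{\log M}$. Each call does polynomial work. $\Box$

The third application reduces the dimension.

**Lemma 9.** Fix $\alpha>0$. The $t$-sums in dimension $n$ have a scheme of size $O(t^{1+\alpha}n^{c_1})$, where $c_1$ is an absolute constant.

**Proof.** Put $n_0=n$. As long as $n_i>(2\ell)^4$, use Lemma 6 in dimension $n_i$ with $K=2$, $\epsilon=1$ and $\rho=\sqrt{n_i}$. For $K=2$ the lemma applies to every set of at most $t$ nodes. It gives $n_i^{O(1)}$ matrices, each with
$$n_{i+1}=\lfloor2\ell\sqrt{n_i}\rfloor\le n_i^{3/4}$$
columns.

Let $\mathcal A$ consist of all products $A_0A_1\cdots$ with one factor from each step. If there are no steps, it contains only the identity. Since $\prod_in_i\le n^4$, there are $n^{O(1)}$ products and their entries are $n^{O(1)}$. Each step loses a factor at most $1/\eta\le n_i^{O(1)}$ in the size of the image. So there is an integer $b'=n^{O(1)}$ such that every set $S$ of at most $t$ nodes has $|S^A|\ge|S|/b'$ for some $A\in\mathcal A$. All these exponents are absolute.

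The final dimension is at most $(2\ell)^4$. There Lemma 8, with $\alpha/2$ in place of $\alpha$, gives a scheme of size
$$t^{1+\alpha/2}2^{O(\log^2(2\ell))}=O(t^{1+\alpha}).$$
Lemma 5 with $b=2b'$ now leaves fewer than $t/2$ terms. Repeat with the bounds $t/2,t/4,\dots,2$ and add the sizes. $\Box$

**Proof of Theorem 1.** Let $E(x)=f(\omega^{x_1},\dots,\omega^{x_n})$. A monomial with exponent vector $v$ becomes the node $(\omega^{v_1},\dots,\omega^{v_n})$. Since $\omega$ has order greater than $d$, we can read $v$ from the node by table lookup. Each node has at most $k$ coordinates different from $1$.

Take the first $2k\lceil\log n\rceil+1$ primes. Let the columns of $A$ be the indicator vectors, in $\{1,\dots,n\}$, of all residue classes modulo these primes. The number of columns is polynomial in $k\log n$. Two distinct indices are congruent modulo fewer than $\log n$ primes. Hence for every node $p$ of $E$ and every $i$, the coordinate of $p^A$ at the class of $i$ equals $p_i$ for a majority of the primes.

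So $p$ can be computed from $p^A$, and in particular no two terms of $E$ merge in $E(Ax)$. Recover $E(Ax)$ by Lemma 9, and then recover $E$ and $f$. $\Box$

## 5 Zero-test and Learning of $MUL_{\mathcal F}(n,k,t,q-1)$

For $d=q-1$, the monomials $1$ and $x^{q-1}$ differ only at zero. The difficulty is now to choose which variables to set to zero. We show

**Theorem 2.** The class $MUL_{\mathcal F}(n,k,t,q-1)$ is exactly learnable by a deterministic algorithm that asks $B(k,t)(tk\log n)^{O(1)}$ membership queries in $\mathcal F^n$ and runs in time $B(k,t)\,poly(n,t,q)$.

**Theorem 3.** Consider a randomized algorithm that exactly learns $MUL_{\mathcal F}(n,k,t,d)$ with probability at least $2/3$.

1. If the class contains at least $t$ monic monomials, the algorithm asks at least $t$ queries.
2. If $d=q-1$, it asks at least $B(k,t)/3$ queries.

Theorems 1–3 give the characterization in the introduction. Theorem 3 is proved in the appendix. For Theorem 2 we begin with a zero-test for multilinear polynomials.

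**Lemma 10.** In time $B(k,t)\,poly(n,t)$ we can construct $H\subseteq\{0,1\}^n$ of size $B(k,t)(tk\log n)^{O(1)}$ such that no nonzero $P\in MUL_{\mathcal F}(n,k,t,1)$ vanishes on all of $H$.

**Proof.** Put $\ell=\lfloor\log t\rfloor$ and $\kappa=\lceil\log k\rceil$.

*Construction.* Let $\Pi$ be the set of the first $(tk)^2\lceil\log n\rceil$ primes. Let $2^\nu$ be the least power of two that exceeds all of them. Identify integers below $2^\nu$, strings of $\nu$ bits, and elements of $GF(2^\nu)$, so that field addition is bitwise. For $\pi\in\Pi$ and $\gamma\in GF(2^\nu)^*$ define
$$h(i)=\gamma\cdot(i\bmod\pi).$$
For a string $w$ of length at most $\nu$, let $Z(w)$ be the set of $i$ such that $w$ is a prefix of $h(i)$. Let $cost(w)=\max(0,|w|-\kappa)$. A set $\mathcal W$ of strings is *admissible* if $|\mathcal W|\le\ell$ and its total cost is at most $4\log t$. For every $h$ and every admissible $\mathcal W$, put in $H$ the point whose set of zeros is $\bigcup_{w\in\mathcal W}Z(w)$.

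*Size.* We have $\sum_w4^{-cost(w)}\le3\cdot2^\kappa\le6k$. Let $\theta=\min(1,\ell/k)$. An admissible set satisfies $\prod_{w\in\mathcal W}\theta4^{-cost(w)}\ge\theta^\ell t^{-8}$. So the number of admissible sets is at most
$$\theta^{-\ell}t^8\prod_w\big(1+\theta4^{-cost(w)}\big)\le\theta^{-\ell}t^8e^{6\ell}\le t^{17}B(k,t).$$
The last step uses $(k/\ell)^\ell\le\binom k\ell$ for $k\ge\ell$. There are $(tk\log n)^{O(1)}$ functions $h$. Subsets of admissible sets are admissible, so we can list these sets by adding one string at a time.

*Isolating a term.* Regard the monomials of $P$ as sets of variables, and let $\mathcal S_1$ be their family. While $|\mathcal S_j|\ge2$, let $U_j$ be the union of $\mathcal S_j$, and define $i_j$ and $\mathcal S_{j+1}$ as follows.

- If $|U_j|>2k$, let $i_j$ be a least frequent element of $U_j$, and keep the sets that contain it.
- Otherwise let $i_j$ belong to some but not all of the sets. It splits $\mathcal S_j$ into two parts, and we keep the smaller.

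In both cases $\phi_j=|\mathcal S_{j+1}|/|\mathcal S_j|$ satisfies $0<\phi_j\le\min(1/2,k/|U_j|)$. The process ends with a single set after $L\le\ell$ steps, and $\sum_j\log(1/\phi_j)\le\log t$. It does not depend on $h$.

Since $P$ depends on at most $tk$ variables, their indices are distinct modulo some $\pi\in\Pi$. Fix this $\pi$ and choose $\gamma$ uniformly. Two of these indices never have the same hash value, and their first $a$ bits agree with probability at most $2^{-a}$. Let $w_j$ be the shortest prefix of $h(i_j)$ with $Z(w_j)\cap U_j=\{i_j\}$. Then
$$\mathbb E[cost(w_j)]=\sum_{e\ge0}\Pr[|w_j|>\kappa+e]\le\sum_{e\ge0}\min(1,2^{-e}/\phi_j)\le\log(1/\phi_j)+3.$$
The expected total cost is at most $4\log t$. So $\{w_1,\dots,w_L\}$ is admissible for some $\gamma$.

Let $R_j$ be the operator that sets the variables of $Z(w_j)$ to zero. Put $T_j=1-R_j$ if step $j$ kept the sets containing $i_j$, and $T_j=R_j$ otherwise. Applied to the terms in $\mathcal S_j$, the operator $T_j$ leaves exactly those in $\mathcal S_{j+1}$. Therefore $T_L\cdots T_1P$ is a single term, and it is nonzero at $(1,\dots,1)$. Expanding the operators writes this value as a signed sum of values of $P$ on $H$. One of these values is nonzero. $\Box$

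The next lemma is a form of the reduction from learning to zero-testing in [BM95].

**Lemma 11.** Every $P\in MUL_{\mathcal F}(n,k,t,1)$ can be learned deterministically from $|H|(tk\log n)^{O(1)}$ queries in $\{0,1\}^n$, in time $B(k,t)\,poly(n,t,\log q)$.

**Proof.** For a set $I$ of variables, $P-P|_{I\leftarrow0}$ consists of the terms that meet $I$, so we can zero-test it. Binary search finds all relevant variables with $O(tk\log n)$ zero-tests. Call them $y_1,\dots,y_s$, where $s\le tk$, and set the other variables to zero.

For $0\le j\le s$ write
$$P=\sum_{T\subseteq\{1,\dots,j\}}P_T(y_{j+1},\dots,y_s)\prod_{i\in T}y_i.$$
Let $\mathcal T_j$ be the family of the at most $t$ sets with $P_T\ne0$. One zero-test gives $\mathcal T_0$. For $j\ge1$, the family $\mathcal T_j$ is contained in $\mathcal C=\{T,\,T\cup\{j\}:T\in\mathcal T_{j-1}\}$. If $1_{T'}$ is the indicator vector of $T'\in\mathcal C$, then
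$$P(1_{T'},y')=\sum_{T\in\mathcal C,\ T\subseteq T'}P_T(y').$$
This system is triangular with unit diagonal. So $2t$ queries evaluate all $P_T$ at a Boolean point $y'$, and zero-testing them gives $\mathcal T_j$. For $j=s$, the $P_T$ are the coefficients of $P$. $\Box$

**Proof of Theorem 2.** Write $f=\sum_vc_vx^v$. For $y\in\{0,1\}^n$ and $x\in(\mathcal F^*)^n$ we have
$$f(y_1x_1,\dots,y_nx_n)=\sum_{w\in\{0,\dots,q-2\}^n}P_w(y)\,x^w,\qquad P_w(y)=\sum_{v\equiv w\ (\mathrm{mod}\ q-1)}c_v\prod_{i:\,v_i>0}y_i.$$
For a given $y$, the right side of the first equation lies in $MUL_{\mathcal F}(n,k,t,q-2)$. The algorithm of Theorem 1 queries only points of $(\mathcal F^*)^n$. So one run of it, with $\alpha=1$, gives $P_w(y)$ for all $w$.

Each $P_w$ is in $MUL_{\mathcal F}(n,k,t,1)$, and at most $t$ of them are nonzero. We find those by letting $y$ range over $H$, and we learn each of them by Lemma 11. A vector $v\in\{0,\dots,q-1\}^n$ is determined by its support and its residue modulo $q-1$. Hence the terms of the $P_w$ give exactly the terms of $f$. $\Box$

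## 6 PAC-learning Polynomials with Unbounded Term Size

We combine Theorem 2 with the zero restrictions of [BM95].

**Theorem 4.** Let $0<\epsilon\le1/2$ and $f\in MUL_{\mathcal F}(n,n,t,q-1)$. There is a randomized algorithm that, with probability at least $2/3$, outputs a polynomial with at most $t$ terms that differs from $f$ on at most an $\epsilon$ fraction of $\mathcal F^n$. It asks $t^{\log q}poly(t,1/\epsilon,q,\log n)$ queries and runs in time $t^{\log q}poly(n,t,1/\epsilon,q)$.

**Proof.** Put $T=t/\epsilon\ge4$ and $k=\min(n,\lceil7q\ln T\rceil)$. Take $\lceil T^3\rceil$ independent restrictions, each of which sets every variable to zero independently with probability $1/q$. Run the algorithm of Theorem 2, with this $k$, on each restriction. Output the sum of the distinct terms found.

A term of size at most $q\ln T$ survives a restriction with probability at least $T^{-2}$. So the probability that some such term survives none of them is at most $te^{-T}<1/10$. The probability that some term of size greater than $k$ survives any of them is at most $t\lceil T^3\rceil T^{-7}<1/10$.

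If neither event occurs, the output consists of terms of $f$ and includes all those of size at most $q\ln T$. Each missing term is nonzero on at most a $1/T$ fraction of $\mathcal F^n$, so the error is at most $\epsilon$. The complexity follows from
$$B(k,t)\le q^{\log t}(1+1/q)^k\le t^{\log q}\,T^{O(1)}.\qquad\Box$$

## 7 Appendix

**Proof of Lemma 6.** We adapt the condenser that Ta-Shma, Umans and Zuckerman [TUZ07] derived from Trevisan's extractor [Tr01]. We use the weak designs of [RRV02], which are as follows. For all $\lambda$, $m$ and $\rho>1$, put $\Delta=\lambda\lceil\lambda/\ln\rho\rceil$. Then one can construct, in time $poly(m,\Delta)$, sets $I_1,\dots,I_m\subseteq\{1,\dots,\Delta\}$ of size $\lambda$ with
$$\sum_{j<i}2^{|I_i\cap I_j|}\le\rho(m-1)\qquad\text{for all }i.$$

Choose $\delta>0$ with $1/K+2\delta\le K^{-1/(1+\epsilon/2)}$, and take $a$ and $\lambda$ from Lemma 3. For each $i\le m$ and each assignment $w$ of bits to the positions outside $I_i$, define a matrix $A_{i,w}$. Its columns are the vectors $a(y|_{I_j})$, where $j<i$ and $y\in\{0,1\}^\Delta$ extends $w$. For each $j$ there are at most $2^{|I_i\cap I_j|}$ different such vectors. So we can pad with zero columns to exactly $\lfloor\rho m\rfloor$ columns. The list has at most $m2^\Delta$ matrices, as required.

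Let $S$ be nonempty. Choose $\mathbf p\in S$ and $y\in\{0,1\}^\Delta$ uniformly and independently, and put $V_j=\mathbf p^{a(y|_{I_j})}$. By the chain rule for Shannon entropy,
$$\sum_i\mathbf H(V_i\mid V_1,\dots,V_{i-1},y)\le\mathbf H(\mathbf p)\le\log t.$$
So for some $i$ the $i$-th summand is at most $(\log K)/(1+\epsilon)$.

Write $y=(w,\zeta)$ with $\zeta=y|_{I_i}$. Given $y$, the values $V_1,\dots,V_{i-1}$ are known coordinates of $\mathbf p^{A_{i,w}}$. Conditioning on all coordinates of this vector cannot increase the entropy. By averaging, there is a $w$ such that $A=A_{i,w}$ satisfies
$$\mathbf H\big(\mathbf p^{a(\zeta)}\mid\mathbf p^A,\zeta\big)\le\frac{\log K}{1+\epsilon}.\tag{2}$$

For $p\in S$ let $F(p)=\{p'\in S:(p')^A=p^A\}$. Let $\sigma(p,\zeta)$ be the fraction of $p'\in F(p)$ with $(p')^{a(\zeta)}=p^{a(\zeta)}$. The left side of (2) equals $\mathbb E_{p,\zeta}\log(1/\sigma(p,\zeta))$. Lemma 3, applied to the ratios $p'/p$ with $p'\ne p$, gives
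$$\mathbb E_\zeta\,\sigma(p,\zeta)\le\frac1{|F(p)|}+\frac1K+\delta.$$
If $|F(p)|\ge1/\delta$, Jensen's inequality and the choice of $\delta$ give
$$\mathbb E_\zeta\log\frac1{\sigma(p,\zeta)}\ge\frac{\log K}{1+\epsilon/2}.$$
By (2), the fraction of such $p$ is at most $(1+\epsilon/2)/(1+\epsilon)\le1-\epsilon/4$. So at least $\epsilon|S|/4$ nodes have $|F(p)|<1/\delta$, and they have at least $\epsilon\delta|S|/4$ different images. The lemma holds with $\eta=\epsilon\delta/4$. $\Box$

**Proof of Theorem 3.** Let $Q$ be the maximal number of queries.

For the first bound, fix $t$ monomials and choose their coefficients uniformly. Once its random bits are fixed, the algorithm has at most $q^Q$ possible outputs. It therefore succeeds with probability at most $q^{Q-t}$, which is at most $1/2$ if $Q<t$.

For the second bound, take $J\subseteq\{1,\dots,k\}$ with $|J|\le\log t$, and define
$$f_J=\prod_{j\in J}\big(1-x_j^{q-1}\big)\prod_{i\le k,\ i\notin J}x_i.$$
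This polynomial has $2^{|J|}\le t$ terms, each of size at most $k$. It is nonzero exactly when $J$ is the set of zeros among the first $k$ coordinates. So these $B(k,t)$ functions have disjoint supports.

Run the algorithm on the zero polynomial. Unless it queries the support of $f_J$, it behaves exactly as it would on $f_J$. It outputs $0$ with probability at least $2/3$ on the zero polynomial, and with probability at most $1/3$ on $f_J$. Hence it queries each support with probability at least $1/3$. Summing over $J$ gives $Q\ge B(k,t)/3$. $\Box$
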